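# Sorting by Reversals Has No Polynomial-Time 41/40-Approximation unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a limit on the accuracy with which an unsigned permutation can be sorted by reversals in polynomial time. Caprara, Lancia and Ng reported that their heuristic comes within about 2% of a linear programming bound on random permutations with up to 1000 elements. We show that, unless NP = RP, no polynomial-time heuristic and no polynomial-time lower bound is within 2.5% of the optimum on every permutation. The best previous threshold, due to Berman and Karpinski under the weaker assumption P ≠ NP, was 1237/1236, or about 0.08%.

The proof encodes linear equations modulo 2 in a random switching network, whose parts look locally like a tiling of the hyperbolic plane. The tiling limits the number of unintended cycles, and a union bound over the whole network limits the number of intended ones.

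**Key words:** sorting by reversals, hardness of approximation, alternating-cycle decomposition, switching network, random matching.

**AMS subject classifications:** 68Q17, 68R10, 05C80.

## 1 Introduction

A practical method for a hard optimization problem usually combines a heuristic with a lower bound. When the two are close in all experiments, one may hope that a refined version keeps them close on every instance. For the problem studied here, the known hardness results have been far too weak to exclude this.

A *reversal* inverts a block of consecutive elements of a permutation $\pi=(\pi_1\ \dots\ \pi_n)$. *Sorting By Reversals* (SBR) asks for the least number $d(\pi)$ of reversals that turn $\pi$ into the identity. It models the comparison of two genomes whose gene orientations are unknown.

Kececioglu and Sankoff [12], Bafna and Pevzner [1], Christie [6], and Berman, Hannenhalli and Karpinski [2] obtained approximation ratios $2$, $7/4$, $3/2$ and $11/8$, respectively. Caprara [4] proved that SBR is NP-hard. Berman and Karpinski [3] proved hardness for every ratio below $1237/1236$, and to our knowledge this threshold has not been improved. On the practical side, Caprara, Lancia and Ng [5] developed a *Linear Programming* (LP) bound and a polynomial-time heuristic whose values differ by about 2% on their large random instances.

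We show that such accuracy cannot be guaranteed. Unless NP = RP, no polynomial-time algorithm approximates $d(\pi)$ within a factor $41/40$. The excluded error is about thirty times that of [3]. Our reduction is randomized, so we claim no improvement under P ≠ NP alone.

We start from Håstad's theorem on linear equations [10]. An equation is represented by two wires, which each of its variables may exchange. The wires close into two cycles if the equation holds, and into one otherwise. Different occurrences of a variable are tied together by letting their wires meet at random switches, so no additional cycles are spent on consistency.

Several ideas come from earlier work. The link between SBR and Eulerian cycle decompositions is due to Caprara [4]. Sparse random consistency constraints are used in [3, 11, 15, 16], and random constructions suppress unintended short cycles in [8, 14]. Setting a switch corresponds to the node splitting on which the algorithm of [5] branches.

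Section 2 collects the known results that we need. Section 3 converts switching networks into permutations. Section 4 constructs the network and classifies its short cycles, and Section 5 bounds their number. Section 6 derives the hardness result.

## 2 Alternating Cycles and Linear Equations

Put $\pi_0:=0$ and $\pi_{n+1}:=n+1$. The multigraph $G^+(\pi)$ has nodes $0,\dots,n+1$ and, for $i=0,\dots,n$, a *black* edge $(\pi_i,\pi_{i+1})$ and a *grey* edge $(i,i+1)$. Deleting all parallel black–grey couples gives the *breakpoint graph* $G(\pi)$. An *alternating cycle* is a closed trail whose edges alternate in color. Let $b(\pi)$ be the number of black edges of $G(\pi)$, and $c(\pi)$ its maximum number of edge-disjoint alternating cycles.

**Theorem 1** ([1], [12]) *Every permutation satisfies $d(\pi)\ge b(\pi)-c(\pi)$.*

A *splitting* of $G^+(\pi)$ replaces each of the nodes $1,\dots,n$ by two nodes, each with one black and one grey edge. Splittings correspond to the ways of giving signs to the elements of $\pi$, and each yields a union of disjoint cycles. Place the resulting nodes on a circle in the order of $\pi$, so that black edges join neighbors, and draw the edges as chords. Two cycles *interleave* if they have crossing grey chords. The *components* of the splitting are the connected classes of this relation.

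**Theorem 2** ([9]) *If a splitting has $k$ cycles and $j$ components, then $d(\pi)\le n+2-k+j$.*

Indeed, the signed permutation has distance $n+1-k+h+f$, where $h\le j$ counts hurdles and $f\le1$. Any sequence that sorts it also sorts $\pi$.

**Theorem 3** ([10]) *Fix $\epsilon>0$. For systems of equations modulo 2 with three distinct variables per equation, it is NP-hard to distinguish those in which a fraction $1-\epsilon$ of the equations can be satisfied from those in which at most a fraction $1/2+\epsilon$ can.*

Call a system *tripartite* if its variables are divided into three *sides* and each equation $e$ reads $v_1+v_2+v_3=k_e$, with $v_s$ on side $s$. We use the following form of Theorem 3.

**Lemma 1** *Fix a compact set $K\subset\mathbb R^3$, a continuous function $\Psi:K^3\to\mathbb R$, and $\epsilon>0$. It is NP-hard to distinguish the following tripartite systems.*

*(Yes) Some assignment satisfies a fraction $1-\epsilon$ of the equations.*

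*(No) For every map $\kappa$ from the variables to $K$, the average of $(-1)^{k_e}\Psi(\kappa(v_1),\kappa(v_2),\kappa(v_3))$ over the equations is at most $\epsilon$.*

**Proof.** Apply Theorem 3 with a parameter $\epsilon'\le\epsilon$. Make three copies of the variables, and include each equation with all six allocations of its variables to the sides. The yes case is immediate.

In the no case, let $T(f,g,h)$ be the average of $(-1)^{k_e}f(v_1)g(v_2)h(v_3)$. This trilinear form is symmetric. The polynomial $F(f):=T(f,f,f)$ is odd, multilinear, and at most $2\epsilon'$ on vectors with entries $\pm1$. Hence $|F|\le2\epsilon'$ on vectors with entries in $[-1,1]$. The identity
$$T(f,g,h)=\frac1{48}\sum_{i,j,l\in\{-1,1\}}ijl\,F(if+jg+lh)$$
gives $|T|\le9\epsilon'$ on such vectors.

By the Stone–Weierstrass theorem, $\Psi$ is uniformly within $\epsilon/2$ of a finite sum of products of three continuous functions on $K$. The average in (No) is therefore at most $\epsilon/2+O(\epsilon')$, with a constant depending only on $\Psi$ and $\epsilon$. Take $\epsilon'$ small enough. □

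## 3 Permutations from Switching Networks

A *network* $D$ is a digraph whose nodes, called *switches*, are divided into 18 cyclically ordered layers. Each switch has two arcs from the previous layer and two arcs to the next. Parallel arcs are allowed. A *dicycle* is a directed cycle without repeated nodes, and $\nu(D)$ is the maximum number of arc-disjoint dicycles.

Color an arc black if it leaves an odd layer, and grey otherwise. Ignoring directions, the arcs of each color form disjoint cycles that cover all switches. Let $\mu(D)$ be the total number of these monochromatic cycles.

**Lemma 2** *From a network with $n$ switches one can compute in polynomial time a permutation $\pi$ of $n$ elements such that*
$$n-\nu(D)-\mu(D)-1\ \le\ b(\pi)-c(\pi)\ \le\ d(\pi)\ \le\ n-\nu(D)+\mu(D)+3. \tag{1}$$

**Proof.** Delete one arc from each monochromatic cycle. Concatenate the grey paths, and name the switches $1,\dots,n$ in that order. Obtain $\pi$ by concatenating the black paths, first those in layers 1 and 2, then those in layers 3 and 4, and so on. The positions of $\pi$ are thus divided into nine intervals. The graph $G^+(\pi)$ consists of the remaining arcs and $\mu(D)+2$ new edges.

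At each switch the entering arcs have one color and the leaving arcs the other. An alternating cycle without new edges is therefore a directed closed trail of $D$. So $G^+(\pi)$ has at most $\nu(D)+\mu(D)+2$ edge-disjoint alternating cycles. Counting the parallel couples, it has at least $c(\pi)+n+1-b(\pi)$. This proves the first inequality, and the second is Theorem 1.

At least $\nu(D)-\mu(D)$ arc-disjoint dicycles survive the deletion. Choose a splitting that contains them. Each of them meets all nine intervals. Given two of them, take nodes of the first in intervals 1 and 3, and nodes of the second in intervals 2 and 4. These nodes alternate on the circle, so the two cycles have crossing chords. Those chords are grey, because black chords join neighbors.

The surviving dicycles thus lie in one component. Every other cycle adds one to $k$ and at most one to $j$ in Theorem 2, which gives the last inequality. □

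## 4 A Random Network with Few Unintended Cycles

### 4.1 The construction

Take a tripartite system in which every variable occurs. Let $L$ be a large constant and $R$ a much larger multiple of $L$. For each equation create $R$ *pairs* of *wires*. Let $P$ be the total number of pairs, and let $\tau$ exchange the two wires of every pair.

The *block* of a variable $v$ consists of the wires of all equations containing $v$. Its size $N_v$ is a positive multiple of $2R$. The blocks of each side partition the $2P$ wires.

We regard perfect matchings as involutions acting on the right. Independently in each block, construct six perfect matchings as follows.

(i) Choose $m_1,m_2,m_3,m_4$ independently and uniformly. Put $m_7:=\tau$ and $g:=m_4m_3m_2m_1m_7$.

(ii) List the cycles of $g$ in random order, each from a random starting point. Cut the list into *segments* of $L$ wires.

(iii) Choose a uniform perfect matching of the segments. For matched segments $(a_0,\dots,a_{L-1})$ and $(a'_0,\dots,a'_{L-1})$, let $m_5$ exchange $a_i$ with $a'_{-i}$, and let $m_6$ exchange $a_i$ with $a'_{1-i}$. Indices are taken modulo $L$.

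Step (iii) is the classical factorization of a rotation into two reflections: $m_5m_6$ shifts each segment cyclically. It agrees with $g$ except at the ends of segments and of listed cycles. Hence
$$m_1m_2\cdots m_7\ \text{ moves at most }\ N_v/L+\operatorname{cyc}(g)\ \text{ wires of the block,} \tag{2}$$
where $\operatorname{cyc}(g)$ is the number of cycles of $g$.

For $s=1,2,3$ and $i=1,\dots,6$, layer $6(s-1)+i$ of $D$ has one switch for every edge of the matchings $m_i$ on side $s$. Each wire supplies an arc from its switch in one layer to its switch in the next. The only exception is after layer 18, where a wire $\omega$ of equation $e$ enters layer 1 as the wire $\omega\tau^{k_e}$. The network has $n=18P$ switches.

A path goes *straight* through a switch if it leaves on the wire on which it entered, and *crosses* otherwise. Two arc-disjoint paths through a switch make the same choice there.

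A nonnegative random quantity is *negligible* if, for every $\delta>0$, its expectation is at most $\delta P$ when first $L$ and then $R$ are chosen large enough, independently of the system.

### 4.2 A tiling by heptagons

Tile the hyperbolic plane by regular right-angled heptagons, and color the tiles light and dark as on a chessboard. Let $H$ be a light tile with corners $h_1,\dots,h_7$ in counterclockwise order. We use the classical fact (see [7]) that the half-turns about these corners generate a group with presentation
$$\Gamma=\langle m_1,\dots,m_7\mid m_1^2=\dots=m_7^2=m_1m_2\cdots m_7=1\rangle,$$
which acts simply transitively on the light tiles.

Direct the boundary of each light tile counterclockwise, and regard the boundary of $\gamma H$ as a wire named $\gamma$. At $\gamma h_i$ it meets the wire $\gamma m_i$. A directed path turns by a right angle at every corner. Going straight through the switch means following a light tile, and crossing means following a dark one.

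**Lemma 3** *A dicycle of the tiling either bounds a tile or has at least 42 arcs.*

**Proof.** Suppose it bounds a disc with $f$ tiles, $p$ corners of angle $90^\circ$ and $q$ corners of angle $270^\circ$. The area formula for hyperbolic polygons gives $3f=p-q-4$, so its length is $3f+4+2q$. If $q=0$, it always turns the same way and bounds a tile.

Let $q>0$. All tiles of the disc that have an edge on the dicycle have the same color. At a $270^\circ$ corner, the middle one of the three inner tiles has the other color. Its seven neighbors therefore lie in the disc, and $f\ge8$.

Extend each edge of this middle tile in both directions until it first meets the dicycle. These extensions run along edges of the tiling, so they end at $270^\circ$ corners. There are 14 ends, and a corner receives at most two. Hence $q\ge7$, and the length is at least $24+4+14=42$. □

### 4.3 Local structure of the network

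**Lemma 4** *Fix a side and a word $w$ in $m_1,\dots,m_7$. If $w=1$ in $\Gamma$, the number of wires moved by $w$ is negligible. Otherwise, the number of wires fixed by $w$ is negligible.*

**Proof.** We bound expected fractions within one block. Let $\Phi$ be the free product of five groups of order two, with generators $m_1,\dots,m_4,m_7$.

A nonempty reduced word of $\Phi$ fixes a given wire with probability $O(1/R)$, where the constant depends on the word. To see this, follow the wire and reveal matching edges when they are needed. Except with probability $O(1/R)$, each letter other than $m_7$ reveals a new edge and leads to a pair not yet visited. The word $m_7$ itself fixes no wire.

All positive powers of $g$ are reduced. For every $l$, at most $N_v/l$ cycles of $g$ are longer than $l$. Hence the expectation of $\operatorname{cyc}(g)/N_v$ tends to 0 as $R\to\infty$. A word that is trivial in $\Gamma$ is a fixed product of conjugates of relators and their inverses, so (2) proves the first assertion.

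For the second assertion we may now replace $w$ by any word conjugate to it in $\Gamma$. In $\Gamma$ we have $m_6=m_5g$ and $m_5g^lm_5=g^{-l}$. Eliminate $m_6$, and then minimize the number of letters $m_5$. If none remains, we have a nontrivial element of $\Phi$, which was treated above. Otherwise
$$w=m_5u_1m_5u_2\cdots m_5u_q,\qquad u_i\in\Phi,$$
where either $q=1$ or no $u_i$ is a power of $g$.

When $q\ge2$, call a segment *bad* if some $u_i$ maps one of its wires into the same segment. If the segment lies within one cycle of $g$, that wire is fixed by a nontrivial element $u_ig^l$ of $\Phi$ with $|l|<L$. At most $\operatorname{cyc}(g)$ segments meet several cycles of $g$. So for fixed $L$ the expected fraction of bad segments tends to 0. When $q=1$, no segment is called bad.

Condition on steps (i) and (ii). Call two segments adjacent if some $u_i$ maps a wire of one into the other. Each segment has at most $2qL$ neighbors. Follow a wire along $w$, revealing the matching of step (iii) as needed.

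With probability tending to 1, each revealed partner is not bad, and is neither equal nor adjacent to a segment met earlier. For $q\ge2$, the next $u_i$ then leads to a new segment, whose partner is still unrevealed. For every $q\ge1$, the wire ends outside its initial segment. □

**Lemma 5** *The number $\mu(D)$ is negligible.*

**Proof.** At most $36P/l$ monochromatic cycles are longer than $l$, so it suffices to treat each fixed length $2j$.

Between two layers of the same side, such a cycle gives a wire fixed by $(m_im_{i+1})^j$. A product of half-turns about distinct points has infinite order, so Lemma 4 applies.

Between two sides, the later layer is uniform in each block and independent of the earlier layer. When we follow a monochromatic cycle, each of its first $j$ edges in the later matching closes it with probability $O(1/R)$. □

### 4.4 A characterization of the short dicycles

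A dicycle of $D$ makes a whole number of *rounds* of 18 arcs. A round consists of three *passages*, one through each side. A passage has *label* 0 if it goes straight six times. It has label 1 if it crosses six times and leaves on the other wire of the pair in which it entered. Other passages have no label.

A dicycle is *canonical* if all its passages have labels. It *visits* a pair if one of its passages starts on a wire of that pair.

**Theorem 4** *There is a set of exceptional pairs, of negligible size, such that:*

*(a) every wire $\omega$ of any other pair satisfies $\omega m_1\cdots m_6=\omega\tau$ on all three sides;*

*(b) every dicycle that has at most five rounds and visits no exceptional pair is canonical.*

**Proof.** Call a wire *regular* if, on each side, the words of length at most 71 that fix it are exactly those that are trivial in $\Gamma$. By Lemma 4, the number of irregular wires is negligible.

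Two distinct pairs are *$s$-close* if a word of length at most 35 on side $s$ maps a wire of one to a wire of the other. A *mixed circuit* is a cyclic sequence of between 2 and 15 distinct pairs $p_i$, with sides $s_i$, such that $p_i$ and $p_{i+1}$ are $s_i$-close and $s_i\ne s_{i+1}$ for every $i$.

Closeness defines a graph of bounded degree in each block. These graphs are independent, and the law of each is invariant under permutations of the pairs in its block. Thus $j$ prescribed disjoint edges in the block of $v$ are all present with probability $O(N_v^{-j})$, for $j\le15$. The edges of a mixed circuit that belong to one side are disjoint. Summing over its successive pairs, each edge but the last contributes $O(1)$, and the last contributes $O(1/R)$. The expected number of mixed circuits is therefore $O(P/R)$.

Declare a pair exceptional if it has an irregular wire or lies on a mixed circuit. Then (a) holds.

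For (b), let $D_s$ consist of the six layers of side $s$, closed up by a seventh layer with matching $\tau$. The switches of the seventh layer are the pairs. Consider a dicycle of $D_s$ with at most 35 arcs that enters the first layer on a regular wire $\omega$.

After $j$ switches this dicycle is on the wire $\omega w_j$, where the word $w_j$ lists its crossings so far. Whether it closes, and whether two of its switches coincide, depends only on which words $w_jw_l^{-1}$ and $w_jm_iw_l^{-1}$ fix $\omega$. By regularity, the same choices trace a dicycle of the tiling. Lemma 3 now gives:

$(*)$ such a dicycle has seven arcs, and either always goes straight or always crosses.

Take a dicycle of $D$ as in (b). A passage that ends in its initial pair closes to a dicycle of $D_s$, so it has a label by $(*)$. Call the remaining passages *moves*, and suppose there are some. They form a closed walk on the pairs. Choose a shortest run of consecutive moves that returns to its initial pair. It has at least two moves, at most five on each side, and these start in distinct pairs.

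If all the moves of the run are on one side $s$, joining them through the seventh layer gives a dicycle of $D_s$ with between 14 and 35 arcs. This contradicts $(*)$. Otherwise, merging cyclically consecutive moves on the same side gives a mixed circuit of visited pairs, which is also excluded. □

## 5 Counting the Canonical Dicycles

Consider a family of arc-disjoint dicycles of $D$. A canonical dicycle visits only one pair. Two labelled passages of the family that start in the same pair on the same side have the same label, since otherwise they would leave on the same wire.

The canonical dicycles of a pair are therefore described by one of the following *records*, where $\sigma\in\{0,1\}^3$ lists the labels on the three sides.

| Canonical dicycles | Data recorded | Loss |
|---|---|---|
| two, of one round each | $\sigma$, satisfying the equation | $0$ |
| one, of one round | $\sigma$, satisfying the equation, and the initial wire | $5/6$ |
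| one, of two rounds | $\sigma$, violating the equation | $1$ |
| none | nothing | $10/6$ |

For $j$ canonical dicycles with $r$ rounds in total, the loss is $2-j-(2-r)/6$.

The whole family has at most $2P$ rounds, and at most six of its members visit any given pair. If there are $E$ exceptional pairs, Theorem 4 shows that all but $6E$ of its noncanonical members have at least six rounds. The size of the family is thus at most
$$2P-(\text{total loss})+6E. \tag{3}$$
We will show that in the no case the total loss exceeds $2P/5$ with high probability.

### 5.1 An estimate for random matchings

Let $K$ be the compact set of triples
$$(x,y,z)=\frac{\big(1,\ t^4,\ (t+0.8)^4\big)}{(t^2+0.96)^2},\qquad 0.2\le t\le1, \tag{4}$$
together with those obtained by exchanging $x$ and $y$.

**Lemma 6** *Partition a set of even size $N$ into $A,B,C$. Let $q$ be the probability that a uniform perfect matching has no edge between $A$ and $B$. There is $(x,y,z)\in K$, depending only on $|A|,|B|,|C|$, such that*
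$$q^4\le(N+1)^8\,x^{|A|}y^{|B|}z^{|C|}.$$

**Proof.** Let $\alpha,\beta,\gamma$ be the relative sizes of $A,B,C$, and put $Q:=(a+b+w)^2-2ab$. Maximize $\alpha\ln a+\beta\ln b+\gamma\ln w-Q/2$ over positive $a,b,w$. If a coefficient is 0, omit its logarithm and set its variable to 0. The maximum exists because $Q\ge a^2+b^2+w^2$. At the maximum,
$$\alpha=a(a+w),\qquad\beta=b(b+w),\qquad\gamma=w(a+b+w),$$
and adding these equations gives $Q=1$.

Fix a perfect matching and color its points with $A,B,C$, with multiplicative weights $a,b,w$. The colorings without an $A$–$B$ edge have total weight $Q^{N/2}=1$. Let $M$ be the number of colorings with class sizes $|A|,|B|,|C|$. By symmetry, $qM$ of these have no $A$–$B$ edge, so $qMa^{|A|}b^{|B|}w^{|C|}\le1$.

Also $M\alpha^{|A|}\beta^{|B|}\gamma^{|C|}\ge(N+1)^{-2}$, as this is the largest term of the multinomial expansion of $(\alpha+\beta+\gamma)^N$. Hence
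$$q\le(N+1)^2(a+w)^{|A|}(b+w)^{|B|}(a+b+w)^{|C|}.$$

Assume by symmetry that $a\ge b$, and put $t:=(b+w)/(a+w)\le1$ and $r_0:=w/(a+w)\le t$. Since $Q=1$, the three bases above are the entries of
$$\frac{(1,\ t,\ 1+t-r)}{\sqrt{1+t^2-r^2}} \tag{5}$$
at $r=r_0$. Now let $r$ vary in $[0,t]$. The derivative of the resulting bound has the sign of
$$\frac{r(1+t-r)}{1+t^2-r^2}-\gamma.$$
This expression is increasing on $[0,t]$ and vanishes at $r_0$. The bound is therefore valid for every $r\in[0,t]$.

If $t\ge0.2$, take $r=0.2$, and the fourth powers in (5) give (4). If $t<0.2$, take $r=t$. Then (5) equals $(1,t,1)$, whose fourth powers are at most the entries of (4) at $0.2$. □

### 5.2 A numerical inequality

**Lemma 7** *Every $(x,y,z)\in K$ satisfies*
$$z\le25/9,\qquad(x+y)^2+11xy\le1.03,\qquad(x+y)z\le1.44.$$

**Proof.** The Cauchy–Schwarz inequality gives $(t+0.8)^2\le\frac53(t^2+0.96)$, which proves the first bound.

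For the second, put $v:=t^2\in[0.04,1]$. Comparing coefficients,
$$1.03(v+0.96)^4-(1+13v^2+v^4)\ \ge\ v(3.95v^2-7.31v+3.64)-0.126.$$
The quadratic in parentheses always exceeds $0.257$, so the right side is positive for $v\ge0.5$. On $[0.04,0.5]$ the right side is concave and positive at both ends.

For the third, put $t=(3+h)/5$, so that $|h|\le2$. We must show that
$$36(h^2+6h+33)^4-25\big(625+(h+3)^4\big)(h+7)^4$$
is nonnegative. It expands to
$$315506+351068h+1508142h^2-11380h^3-166679h^4-46360h^5-4572h^6-136h^7+11h^8.$$
Using $|h|^j\le2^{j-2}h^2$ for $3\le j\le7$, this is at least $315506+351068h+370282h^2$, which has negative discriminant. □

Let $\eta:=2/5$. Given triples $(x_s,y_s,z_s)\in K$ for $s=1,2,3$, let $W(\sigma)$ be the product over $s$ of $x_s$ if $\sigma_s=0$ and $y_s$ if $\sigma_s=1$. For $k\in\{0,1\}$ put
$$S_k:=\sum_{\sigma_1+\sigma_2+\sigma_3\equiv k}W(\sigma),\qquad u:=\eta^5z_1z_2z_3,\qquad Z_k:=(S_k+u)^2+\eta^6S_{1-k}^2.$$

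**Lemma 8** *On all of $K^3$ we have $Z_0Z_1<0.012$.*

**Proof.** Let $S:=S_0+S_1=\prod_s(x_s+y_s)$. Since $S_0-S_1=\prod_s(x_s-y_s)$,
$$\frac{4S_0S_1}{S^2}=1-\prod_s\Big(1-\frac{4x_sy_s}{(x_s+y_s)^2}\Big)\le\sum_s\frac{4x_sy_s}{(x_s+y_s)^2}.$$
It follows that $S^2+11S_0S_1\le\prod_s\big((x_s+y_s)^2+11x_sy_s\big)$. With $\lambda:=3\eta^5=0.03072$, Lemma 7 gives
$$S^2+11S_0S_1\le1.1,\qquad uS\le\lambda,\qquad u\le0.22. \tag{6}$$

Put $X:=S^2$ and $Y:=(S_0+u)(S_1+u)=S_0S_1+uS+u^2$. Multiplying out,
$$Z_0Z_1\le Y^2+\eta^6\big(S_0(S_0+u)+S_1(S_1+u)\big)^2\le Y^2+\eta^6(X+\lambda)^2.$$

If $X\ge22/75$, then (6) yields
$$Z_0Z_1\le\Big(\frac{1.1-X}{11}+\lambda+\frac{\lambda^2}{X}\Big)^2+\eta^6(X+\lambda)^2.$$
This function is convex on $[22/75,\,1.1]$. It is below $0.1073^2+0.00044<0.012$ at the left end and below $0.007$ at the right end.

If $X\le22/75$, then $\eta^6(X+\lambda)^2<0.00044$ and $Y\le(S/2+u)^2$. For $S\le0.14$ we get $Y\le0.29^2<0.1073$. For $0.14\le S\le\sqrt{22/75}$ we get $Y\le(S/2+\lambda/S)^2$, a convex function that is below $0.1073$ at both ends. In either case $Z_0Z_1<0.1073^2+0.00044$. □

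### 5.3 The union bound

From now on Lemma 1 is used with the set $K$ above and the continuous function $\Psi:=\frac12\ln(Z_0/Z_1)$. Since $\eta^{24/5}>1.2\,\eta^5>0.0122$, we can fix constants $\ell>2/5$ and $\epsilon_0>0$ such that
$$\tfrac12\ln0.012-6\ell\ln\eta+3\epsilon_0\le0. \tag{7}$$

**Theorem 5** *Let $\epsilon\le\epsilon_0$, and let $R$ exceed a suitable absolute constant. For every no instance, with probability at least $1-e^{-\epsilon_0P}$, every family of arc-disjoint dicycles of $D$ has total loss at least $\ell P$.*

**Proof.** Fix a record for every pair. For each variable $v$, this choice determines the disjoint sets $A_v$ and $B_v$ of wires on which the recorded passages enter its block with labels 0 and 1. Let $C_v$ be the rest of the block.

If some family realizes the records, no switch carries both labels. So for $i=1,\dots,4$ the matching $m_i$ has no edge between $A_v$ and $B_vm_1\cdots m_{i-1}$. Given that the earlier conditions hold, these two sets are disjoint and $m_i$ is uniform. By Lemma 6 and the independence of the blocks, the records are realizable with probability at most
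$$\prod_v(N_v+1)^8\,x_v^{|A_v|}y_v^{|B_v|}z_v^{|C_v|}, \tag{8}$$
where $\kappa(v):=(x_v,y_v,z_v)\in K$ depends only on the three sizes. At most $\prod_v(N_v+1)^2$ maps $\kappa$ arise in this way.

Fix one such map. Multiply $\prod_vx_v^{|A_v|}y_v^{|B_v|}z_v^{|C_v|}$ by $\eta^{6\cdot(\text{total loss})}$ and sum over all choices of records, including those that give another map. The sum factors over the pairs. For a pair whose equation has right-hand side $k$, the four rows of the table contribute
$$\sum_{\sigma\text{ satisfying}}W(\sigma)^2+2uS_k+\eta^6\sum_{\sigma\text{ violating}}W(\sigma)^2+u^2\ \le\ Z_k.$$

Now $\ln Z_k=\frac12\ln(Z_0Z_1)+(-1)^k\Psi$, and all equations have equally many pairs. By Lemma 8 and condition (No), the product over the pairs is at most $\exp\big(P(\frac12\ln0.012+\epsilon_0)\big)$.

A choice of records with total loss below $\ell P$ received a factor of at least $\eta^{6\ell P}$. By (8), the probability that some such choice is realizable is at most
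$$\eta^{-6\ell P}\exp\Big(P\big(\tfrac12\ln0.012+\epsilon_0\big)\Big)\prod_v(N_v+1)^{10}.$$
Since $N_v\ge2R$ and $\sum_vN_v=6P$, the last product is $\exp(O(P\ln R/R))$. This is at most $e^{\epsilon_0P}$ for large $R$, and (7) completes the proof. □

## 6 Consequences for Heuristics and Lower Bounds

**Theorem 6** *There is a constant $\rho>41/45$ such that, for every sufficiently small $\delta>0$, it is NP-hard under randomized polynomial-time reductions with two-sided error to distinguish permutations of $n$ elements with*
$$d(\pi)\le(8/9+\delta)\,n$$
*from those with*
$$b(\pi)-c(\pi)\ge\rho n.$$

**Proof.** Fix $\rho$ strictly between $41/45$ and $(16+\ell)/18$, which is possible because $\ell>2/5$. Let $\epsilon\le\epsilon_0$ be small. Given a system from Lemma 1, construct $D$, and then $\pi$ by Lemma 2. Recall that $n=18P$.

By Lemma 5, Theorem 4 and Markov's inequality, we can choose constants $L$ and $R$ such that, with probability at least $0.9$, both $\mu(D)+3$ and the number of exceptional pairs are at most $\epsilon P$. Since $P\ge R$, we may also assume that the failure probability in Theorem 5 is at most $0.1$. The construction takes polynomial time.

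In the yes case, take an assignment satisfying a fraction $1-\epsilon$ of the equations. Go straight at all switches in the blocks of variables with value 0, and cross at all others. By Theorem 4(a), each nonexceptional pair of a satisfied equation yields two dicycles. Thus $\nu(D)\ge(2-4\epsilon)P$, and (1) gives
$$d(\pi)\le(16+5\epsilon)P.$$

In the no case, (3) and Theorem 5 give $\nu(D)\le(2-\ell+6\epsilon)P$. By (1),
$$b(\pi)-c(\pi)\ge(16+\ell-7\epsilon)P.$$

Each conclusion holds with probability at least $0.8$, and for small $\epsilon$ these are the required bounds. □

**Corollary 1** *Unless NP = RP, no polynomial-time algorithm does any of the following for every permutation $\pi$:*

*(i) sort $\pi$ with at most $\frac{41}{40}d(\pi)$ reversals;*

*(ii) compute a lower bound on $d(\pi)$ that is at least $\frac{40}{41}d(\pi)$;*

*(iii) find $k$ edge-disjoint alternating cycles of $G(\pi)$ with $b(\pi)-k\le\frac{41}{40}\big(b(\pi)-c(\pi)\big)$.*

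**Proof.** Since $\frac{41}{40}\cdot\frac89=\frac{41}{45}$, we can choose $\delta$ with $\frac{41}{40}(\frac89+\delta)<\rho$. By Theorem 1, each of these algorithms would distinguish the two cases of Theorem 6. This gives NP ⊆ BPP, which implies NP = RP [13]. □

Part (i) applies to every polynomial-time refinement of the heuristic of [5]. Part (ii) applies to both LP relaxations in [5], and to every strengthening of them by cutting planes or branching that runs in polynomial time. The best ratio achievable in polynomial time remains undetermined, and we do not know whether our reduction can be made deterministic.
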